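# A Short Convergence Proof for Distributed Randomized Gradient-Free Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Ho and Yuan showed that distributed randomized gradient-free mirror descent (DRGFMD) over a time-varying network converges at rate $O(1/\sqrt T)$, up to a smoothing error. This note gives a short, self-contained proof of their main theorem, with a smaller constant. The usual argument rests on a geometric mixing theorem for products of stochastic matrices. Here that theorem, and the expansion of the iterates built on it, are replaced by one telescoping sum for the pairwise distances between agents. The Lipschitz hypothesis is read on the whole space, as the Gaussian oracle requires. An example shows that the theorem is false if it is imposed only on the constraint set.

## I. Introduction

In distributed convex optimization, agents minimize the average of their private objectives by alternating local descent with averaging among neighbors (see [2], [3]). The local step can be a mirror descent step [4], which gives distributed mirror descent (see, e.g., [5]–[7]). Yu, Ho and Yuan [1] combined this scheme with the Gaussian gradient-free oracle of Nesterov and Spokoiny [8]. Their main result, [1, Theorem 2], bounds the expected error of each agent for every non-increasing stepsize sequence.

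The oracle and the mirror step take a few lines each to analyze. The difficulty is to bound the disagreement between agents when the network is connected only over windows of $B$ steps. For this purpose [1] quotes an entrywise geometric bound on products of the communication matrices. It then expands each iterate and the network average in these products and sums a convolution. The quoted bound goes back to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [9]. Their proof uses a variance identity, a lower bound on the weight of a cut, a sorting of the agents, an analysis of the first time each cut is crossed, and a discrete Poincaré inequality.

Other streamlined analyses start from a contraction property. Doan et al. [7] work on a fixed graph. Qiu et al. [10] study a dual-mixing method with a fixed symmetric matrix that has a spectral gap. Alghunaim [11] gives a one-step Lyapunov analysis of gradient tracking on time-varying networks, assuming that products over a window contract. The proof below neither assumes nor establishes a contraction.

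It uses instead the sum of pairwise distances between agents, an unnormalized Gini mean difference. This potential is not new. The closest antecedent is the work of Brossard and Leuridan [12] on infinite products of doubly stochastic matrices. For scalar states, they bound the displacement $\|Px-x\|_1$ by a multiple of the decrease of this potential. (That statement is recalled from memory and is not used below.) Lemma 3 is a vector-valued variant that accounts for every communication link. Cao [13] uses the Gini index as a Lyapunov functional for repeated averaging. Summing edge lengths over time is Chazelle's $s$-energy with $s=1$ [14], [15], and related potentials built from sorted scalar states appear in [15], [16].

This note contributes the following.

**(i)** The cumulative disagreement of arbitrarily perturbed averaging is bounded directly (Lemmas 3 and 4). The proof uses only the triangle inequality and the existence of a path in a connected graph.

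**(ii)** The main theorem of [1] and its $O(1/\sqrt T)$ rate follow, with no cited result used in the proof. The network factor in the constant drops from at least $8N^3B/\zeta$ to $2N^2B/\zeta$.

**(iii)** The same estimates give the weighted-average bound [1, Theorem 5]. Under the oracle estimates used in [1], they also give the strongly convex bound [1, Theorem 4].

**Notation:** The Euclidean norm and inner product on $\mathbb R^n$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The indices $i,j,k,l$ range over $V=\{1,\dots,N\}$. For a tuple $\mathbf x=(x_1,\dots,x_N)$ of vectors, put
$$\Phi(\mathbf x)=\sum_{i,j}\|x_i-x_j\|,$$
where the sum is over ordered pairs.

## II. Problem Setting

The agents solve
$$\min_{x\in X} f(x)=\frac1N\sum_i f_i(x),$$
where $X\subset\mathbb R^n$ is nonempty, compact and convex. Let $x^\star$ be any minimizer. Except in Sections IV-B and VI, each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz. Given smoothing parameters $\mu_i>0$ and a standard Gaussian vector $\xi$, define
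$$f_{\mu_i}(x)=\mathbb E f_i(x+\mu_i\xi),\qquad \beta=\sqrt n\,L\cdot\frac1N\sum_i\mu_i .$$

**Definition 1.** The Bregman divergence of $\phi$ is $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

The next two assumptions are those of [1].

**Assumption 1.** The function $\phi$ is $C^3$ and $\sigma$-strongly convex. With $H=\nabla^2\phi$, the matrix $H(y)+\nabla H(y)(y-x)$ is positive semidefinite for all $x,y\in X$.

The map $y\mapsto D(x,y)$ has gradient $H(y)(y-x)$, so the matrix above is its Hessian. Hence, on $X$,
$$D(x,y)\ge\frac\sigma2\|x-y\|^2\quad\text{and}\quad D(x,\cdot)\text{ is convex}.\tag{1}$$
Fix $d$ such that $D(x,y)\le d^2$ for all $x,y\in X$.

**Assumption 2.** At time $t$ the network has a set $E^t$ of directed edges and a doubly stochastic matrix $P^t=(p^t_{ij})$. For some $\zeta\in(0,1)$, one has $p^t_{ij}\ge\zeta$ whenever $i=j$ or $(j,i)\in E^t$. For some integer $B\ge1$, every graph $(V,E^t\cup\dots\cup E^{t+B-1})$ is strongly connected.

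## III. The Algorithm and Preliminary Estimates

The agents start from a common point $x_i^0=x^0\in X$; see Remark 2 for other starts. For stepsizes $\alpha_t>0$, the DRGFMD iteration is
$$y_i^t=\sum_j p^t_{ij}x_j^t,\qquad x_i^{t+1}=\arg\min_{x\in X}\big\{\alpha_t\langle g_i^t,x\rangle+D(x,y_i^t)\big\}.\tag{2}$$
Here $g_i^t=g_i(y_i^t,\xi_i^t)$, the $\xi_i^t$ are independent standard Gaussian vectors, and
$$g_i(x,\xi)=\frac{f_i(x+\mu_i\xi)-f_i(x)}{\mu_i}\,\xi .$$
Write $e_i^t=x_i^{t+1}-y_i^t$.

The first two lemmas are standard (see [8] and [4]). Their proofs are included for completeness.

**Lemma 1.** Let $G=(n+1)L$. The function $f_{\mu_i}$ is convex and differentiable, and for every $x$,

(a) $f_i(x)\le f_{\mu_i}(x)\le f_i(x)+\sqrt n\,\mu_iL$;

(b) $\mathbb E\,g_i(x,\xi)=\nabla f_{\mu_i}(x)$;

(c) $\mathbb E\|g_i(x,\xi)\|^2\le G^2$.

*Proof:* An average of translates of $f_i$ is convex. Jensen's inequality gives the lower bound in (a), and $\mathbb E\|\xi\|\le\sqrt n$ gives the upper bound. Since $f_i$ grows at most linearly, one may differentiate
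$$f_{\mu_i}(x)=(2\pi\mu_i^2)^{-n/2}\int f_i(v)\,e^{-\|v-x\|^2/(2\mu_i^2)}\,dv$$
under the integral sign. The result is $\mathbb E[f_i(x+\mu_i\xi)\xi]/\mu_i$, which proves (b) because $\mathbb E\xi=0$. Finally, $\|g_i(x,\xi)\|\le L\|\xi\|^2$ and $\mathbb E\|\xi\|^4=n(n+2)\le(n+1)^2$. ∎

**Remark 1.** In [1], Lipschitz continuity is stated on $X$, and Lemma 1 is quoted with $G=(n+4)L$. The oracle evaluates $f_i$ outside $X$, so some control there is necessary (Section VI). In this note the global Lipschitz bound is used only to prove Lemma 1. The theorems and the corollary below also hold if the $f_i$ are $L$-Lipschitz only on $X$ and the conclusions of Lemma 1 hold on $X$ with $G=(n+4)L$. Thus they cover every case in which the estimates quoted in [1] are valid.

**Lemma 2.** Under Assumption 1, $\|e_i^t\|\le\alpha_t\|g_i^t\|/\sigma$ and
$$\langle g_i^t,y_i^t-x^\star\rangle\le\frac{D(x^\star,y_i^t)-D(x^\star,x_i^{t+1})}{\alpha_t}+\frac{\alpha_t}{2\sigma}\|g_i^t\|^2 .$$

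*Proof:* Drop the indices and write $x^+=y+e$. For every $u\in X$, optimality in (2) and Definition 1 give
$$\alpha\langle g,x^+-u\rangle\le\langle\nabla\phi(x^+)-\nabla\phi(y),u-x^+\rangle=D(u,y)-D(u,x^+)-D(x^+,y).$$
Taking $u=y$ and using (1) yields $\sigma\|e\|^2\le\alpha\|g\|\|e\|$. Taking $u=x^\star$ yields
$$\alpha\langle g,y-x^\star\rangle\le D(x^\star,y)-D(x^\star,x^+)+\alpha\|g\|\|e\|-\frac\sigma2\|e\|^2 .$$
The last two terms sum to at most $\alpha^2\|g\|^2/(2\sigma)$. ∎

The next two lemmas contain the entire analysis of the network.

**Lemma 3.** If $(p_{ik})$ is doubly stochastic and $y_i=\sum_kp_{ik}x_k$, then
$$\sum_{i,k}p_{ik}\|y_i-x_k\|\le\Phi(\mathbf x)-\Phi(\mathbf y).$$

*Proof:* Omit the zero terms $j=i$ from $\Phi(\mathbf y)$ and expand $y_j$. Since each column sums to one,
$$\Phi(\mathbf y)\le\sum_i\sum_{j\ne i}\sum_kp_{jk}\|y_i-x_k\|=\sum_{i,k}(1-p_{ik})\|y_i-x_k\|.$$
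Expanding $y_i$ in the same way gives $\sum_{i,k}\|y_i-x_k\|\le\sum_{i,j,k}p_{ij}\|x_j-x_k\|=\Phi(\mathbf x)$. ∎

**Lemma 4.** Under Assumption 2, let $y_i^t=\sum_jp^t_{ij}x_j^t$ and $x_i^{t+1}=y_i^t+e_i^t$, where the vectors $e_i^t$ are arbitrary. Put $\delta_t=\max_{i,j}\|x_i^t-x_j^t\|$ and $\varepsilon_t=\sum_i\|e_i^t\|$. Then, for every $T\ge1$,
$$\sum_{t=0}^T\delta_t\le\frac B\zeta\Big(\Phi(\mathbf x^0)+2N\sum_{t=0}^{T-1}\varepsilon_t\Big).$$

*Proof:* Neither side depends on the $e_i^t$ with $t\ge T$, so set these to zero.

Form an undirected graph with a vertex for each symbol $x_i^t$ and $y_i^t$. At step $t$, join $x_k^t$ to $y_i^t$ whenever $p^t_{ik}\ge\zeta$, and join each $y_i^t$ to $x_i^{t+1}$. The length of an edge is the distance between its endpoints. Let $\ell_t$ be the total length of the edges of step $t$.

Lemma 3 gives $\zeta\ell_t\le\Phi(\mathbf x^t)-\Phi(\mathbf y^t)+\zeta\varepsilon_t$. The triangle inequality gives $\Phi(\mathbf x^{t+1})\le\Phi(\mathbf y^t)+2(N-1)\varepsilon_t$. Therefore
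$$\zeta\ell_t\le\Phi(\mathbf x^t)-\Phi(\mathbf x^{t+1})+2N\varepsilon_t.\tag{3}$$

The edges of steps $t,\dots,t+B-1$ form a connected graph. Indeed, since $p^s_{ii}\ge\zeta$, they contain each agent's trajectory $x_i^t,y_i^t,x_i^{t+1},\dots,x_i^{t+B}$. Each $(k,i)\in E^s$ in this window links the trajectories of $k$ and $i$, and by Assumption 2 these links connect all agents. So any $x_i^t$ and $x_j^t$ are joined by a simple path in this graph, and
$$\delta_t\le\ell_t+\dots+\ell_{t+B-1}.$$
It follows that $\sum_{t=0}^T\delta_t\le B\sum_{t=0}^{T+B-1}\ell_t$. Summing (3) and using $\Phi\ge0$ finishes the proof. ∎

Lemma 4 applies to each sample path of (2). There $\Phi(\mathbf x^0)=0$, and Lemmas 1(c) and 2 give $\mathbb E\varepsilon_t\le NG\alpha_t/\sigma$. Hence
$$\sum_{t=1}^T\mathbb E\delta_t\le\frac{2N^2BG}{\zeta\sigma}\sum_{t=0}^{T}\alpha_t.\tag{4}$$

## IV. The DRGFMD Algorithm with Uniform Averaging

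In this section agent $l$ outputs $\widehat x_l^T=\frac1T\sum_{t=1}^Tx_l^t$.

### A. Convex objectives on a compact set

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha_t$ be positive and non-increasing. For every $l\in V$ and $T\ge1$,
$$\mathbb Ef(\widehat x_l^T)-f(x^\star)\le\beta+\frac{d^2}{T\alpha_T}+\frac KT\sum_{t=0}^T\alpha_t,\qquad K=\frac{G^2}{2\sigma}+\frac{2N^2BLG}{\zeta\sigma}.\tag{5}$$

*Proof:* Since $y_i^t$ is a convex combination of the $x_j^t$, we have $\|y_i^t-x_l^t\|\le\delta_t$. Lemma 1(a) and the convexity of $f_{\mu_i}$ give
$$\begin{aligned}
f_i(x_l^t)-f_i(x^\star)&\le f_i(y_i^t)-f_i(x^\star)+L\delta_t\\
&\le\langle\nabla f_{\mu_i}(y_i^t),y_i^t-x^\star\rangle+\sqrt n\,\mu_iL+L\delta_t .
\end{aligned}\tag{6}$$
The vector $\xi_i^t$ is independent of $y_i^t$. By Lemma 1(b), the gradient in (6) may therefore be replaced by $g_i^t$ under the expectation.

Put $a_t=\frac1N\sum_i\mathbb ED(x^\star,x_i^t)$. By (1) and double stochasticity, $\frac1N\sum_i\mathbb ED(x^\star,y_i^t)\le a_t$. Averaging (6) over $i$ and applying Lemmas 2 and 1(c) gives
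$$\mathbb Ef(x_l^t)-f(x^\star)\le\beta+\frac{a_t-a_{t+1}}{\alpha_t}+\frac{G^2\alpha_t}{2\sigma}+L\,\mathbb E\delta_t.\tag{7}$$
Since $0\le a_t\le d^2$, any positive non-decreasing weights $w_t$ satisfy
$$\sum_{t=1}^Tw_t(a_t-a_{t+1})\le w_1a_1+\sum_{t=2}^T(w_t-w_{t-1})a_t\le w_Td^2.\tag{8}$$
Average (7) over $t=1,\dots,T$. The bound (4), the bound (8) with $w_t=1/\alpha_t$, and the convexity of $f$ yield (5). ∎

It remains to compare $K$ with the constants of [1]. These involve $\Gamma=(1-q)^{-2}$ and $\gamma=(1-q)^{1/B}$, where $q=\zeta/(4N^2)$. Put
$$K_0=\frac{2N(n+4)^2L^2\,\Gamma\gamma}{\sigma(1-\gamma)}.$$

**Corollary 1** ([1, Theorems 2 and 3]). Inequality (5) holds with $K$ replaced by $K_0$, and hence with $K$ replaced by the larger constant of [1, Theorem 2],
$$\frac{9(n+4)^2L^2}{2\sigma}+\frac{2N(n+4)^2\Gamma L^2}{\sigma(1-\gamma)}.$$
For $\alpha_t=\eta/\sqrt{t+1}$ with $\eta>0$,
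$$\mathbb Ef(\widehat x_l^T)-f(x^\star)\le\beta+\frac{\sqrt2\,d^2/\eta+2\sqrt2\,\eta K_0}{\sqrt T}.$$
The numerator consists of the first and third terms of the constant $C_1$ in [1, Theorem 3].

*Proof:* We have $\gamma\ge1-q$ and $1-\gamma\le\ln(1/\gamma)\le q/(B(1-q))$. Thus $\Gamma\gamma/(1-\gamma)\ge B/q=4N^2B/\zeta$. Since $L\le G\le(n+4)L$,
$$K\le\frac{5N^2BG^2}{2\zeta\sigma}\le\frac{8N^3BG^2}{\zeta\sigma}\le K_0.\tag{9}$$
For the rate, use $\sum_{t=0}^T\alpha_t\le2\eta\sqrt{T+1}$ and $T+1\le2T$. ∎

**Remark 2.** If the agents start at different points of $X$, Lemma 4 adds $LB\,\Phi(\mathbf x^0)/(\zeta T)$ to (5).

The common start in [1] is $x^0=0$. A common start outside $X$ is also covered, provided (2) is defined there. Let $\bar x$ minimize $D(\cdot,x^0)$ over $X$. Adding the optimality conditions for $\bar x$ and $x_i^1$ gives
$$\sigma\|x_i^1-\bar x\|^2\le\alpha_0\langle g_i^0,\bar x-x_i^1\rangle .$$
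Thus (4) follows from Lemma 4 with initial point $\bar x$ and $e_i^0=x_i^1-\bar x$, using Lemma 1(c) at $x^0$. The rest of the proof involves only $t\ge1$.

### B. Strongly convex objectives

A strongly convex function cannot be Lipschitz on all of $\mathbb R^n$. The oracle estimates, which [1] also uses in this case, are therefore stated here as a hypothesis. As in [1, Theorem 4], the oracle is queried at the current iterate, so that $g_i^t=g_i(x_i^t,\xi_i^t)$.

**Theorem 2.** Let $X$ be closed and convex, and let Assumptions 1 and 2 hold. Suppose that:

- each $f_i$ is $\sigma_f$-strongly convex on $\mathbb R^n$ and $L$-Lipschitz on $X$;
- $\nabla\phi$ is $L_\phi$-Lipschitz on $X$;
- the conclusions of Lemma 1 hold on $X$ with $G=(n+4)L$.

Put $\lambda=\sigma_f/L_\phi$, $\alpha_0=1/\lambda$, and $\alpha_t=1/(\lambda t)$ for $t\ge1$. Then, for every $l\in V$ and $T\ge8$,
$$\mathbb Ef(\widehat x_l^T)-f(x^\star)\le\beta+\frac{2K_0}{\lambda}\cdot\frac{\ln T}{T}.$$

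*Proof:* Strong convexity and Lipschitz continuity on $X$ force $X$ to be bounded, so the $a_t$ are finite. As an average of translates of $f_i$, the function $f_{\mu_i}$ is $\sigma_f$-strongly convex. On $X$ we also have $\|\nabla f_{\mu_i}\|\le G$ and $D(u,v)\le\frac{L_\phi}2\|u-v\|^2$. Since $\|x_i^t-y_i^t\|\le\delta_t$, inequality (6) is replaced by
$$f_i(x_l^t)-f_i(x^\star)\le\langle\nabla f_{\mu_i}(x_i^t),y_i^t-x^\star\rangle-\lambda D(x^\star,x_i^t)+\sqrt n\,\mu_iL+(L+G)\delta_t .$$
Accordingly, (7) becomes
$$\mathbb Ef(x_l^t)-f(x^\star)\le\beta+\lambda\big[(t-1)a_t-ta_{t+1}\big]+\frac{G^2\alpha_t}{2\sigma}+2G\,\mathbb E\delta_t .$$
The brackets sum to $-Ta_{T+1}\le0$. By (4) and (9), the last two terms sum to at most
$$\frac{9N^2BG^2}{2\zeta\sigma}\sum_{t=0}^T\alpha_t\le K_0\,\frac{2+\ln T}{\lambda}\le\frac{2K_0\ln T}{\lambda}.$$
Divide by $T$ and use the convexity of $f$. ∎

The coefficient $2K_0/\lambda$ is smaller than the constant $C_2$ of [1, Theorem 4].

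## V. The DRGFMD Algorithm with Reciprocal Weights

Return to the setting of Theorem 1. Following Nedić and Lee [17], the paper [1] also considers the output
$$\widetilde x_l^T=\frac1{W_T}\sum_{t=1}^T\frac{x_l^t}{\alpha_t},\qquad W_T=\sum_{t=1}^T\frac1{\alpha_t}.$$

**Theorem 3.** Under the hypotheses of Theorem 1,
$$\mathbb Ef(\widetilde x_l^T)-f(x^\star)\le\beta+\frac1{W_T}\Big[\frac{d^2}{\alpha_T^2}+\frac{G^2T}{2\sigma}+\frac K{\alpha_T}\sum_{t=0}^T\alpha_t\Big].$$

*Proof:* Multiply (7) by $1/\alpha_t$ and sum over $t$. Apply (8) with $w_t=1/\alpha_t^2$. In the disagreement term, use $1/\alpha_t\le1/\alpha_T$ and then (4). Divide by $W_T$ and use the convexity of $f$. ∎

The constant $\widetilde C$ of [1, Theorem 5] is at least $K_0$, so that theorem follows from (9). The rescaled algorithm of [1, Section V-B] is not treated here.

## VI. An Example Concerning the Lipschitz Hypothesis

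This example shows that Lipschitz continuity on $X$ alone does not imply the bound of [1, Theorem 2]. Take $N=n=1$, $X=[0,1]$, $\phi(x)=x^2/2$, $\mu_1=1/2$ and $x^0=0$. For a horizon $T$, use the constant stepsize $\alpha=T^{-1/2}$ and the objective
$$f(x)=x+M\max\{-x,0\},\qquad M=2+1/\alpha .$$
This function is convex on $\mathbb R$ and $1$-Lipschitz on $X$, and $f(x^\star)=0$. With $L=1$, the asserted bound is $\frac12+O(T^{-1/2})$.

For $x\in X$,
$$g(x,\xi)=\xi^2+2M\xi\max\{-x-\xi/2,\,0\}\le\xi^2,$$
so one step lowers the iterate by at most $\alpha\xi^2$. If $\xi<-4$, then $-x-\xi/2\ge|\xi|/4$. In that case $\alpha g\le-\xi^2/2$, and the next iterate equals $1$.

Put $\theta=\Pr(\xi<-4)>0$ and $u_t=1-\mathbb Ex^t$. Then $u_{t+1}\le(1-\theta)u_t+\alpha$, so $u_t\le(1-\theta)^t+\alpha/\theta$. Consequently
$$\mathbb Ef(\widehat x^T)-f(x^\star)\ge1-\frac1{\theta T}-\frac1{\theta\sqrt T},$$
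which exceeds the asserted bound for large $T$.

## VII. Conclusions and Discussion

The convergence theorem for DRGFMD needs only a bound on the disagreement summed over time. That sum is at most $B$ times the total length of the communication links and local steps, and this length is controlled by the telescoping inequality (3).

Lemmas 3 and 4 hold in every normed space and make no assumption on the perturbations. They therefore apply to other methods that alternate doubly stochastic averaging with a small local step. They do not replace the pointwise-in-time consensus estimates of [1, Lemma 6], which the results above do not need.

## References

[1] Z. Yu, D. W. C. Ho, and D. Yuan, "Distributed randomized gradient-free mirror descent algorithm for constrained optimization," arXiv:1903.04157, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

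[3] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, 2010.

[4] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, 2003.

[5] C. Xi, Q. Wu, and U. A. Khan, "Distributed mirror descent over directed graphs," arXiv:1412.5526, 2014.

[6] D. Yuan, Y. Hong, D. W. C. Ho, and G. Jiang, "Optimal distributed stochastic mirror descent for strongly convex optimization," arXiv:1610.04702, 2016.

[7] T. T. Doan, S. Bose, D. H. Nguyen, and C. L. Beck, "Convergence of the iterates in mirror descent methods," arXiv:1805.01526, 2018.

[8] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[9] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009; arXiv:0711.4179.

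[10] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[11] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[12] J. Brossard and C. Leuridan, "Iterated proportional fitting procedure and infinite products of stochastic matrices," arXiv:1606.09126, 2016.

[13] F. Cao, "Explicit decay rate for the Gini index in the repeated averaging model," arXiv:2108.07904, 2021.

[14] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, pp. 1680–1706, 2011.

[15] B. Chazelle and K. Karntikoon, "The $s$-energy and its applications," arXiv:2410.22341, 2024.

[16] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," arXiv:1102.2361, 2011.

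[17] A. Nedić and S. Lee, "On stochastic subgradient mirror-descent algorithm with weighted averaging," *SIAM J. Optim.*, vol. 24, 2014.
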